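\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}

\begin{document}

\title{An $s$-Parameter Model With Two Unidentified Dimensions\\ Can Need $s-7$ Continuous Sensitivity Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constrained likelihood method of Luo, Bouchard-C\^ot\'e, Cohen Freue and Gustafson (2016) starts from a transparent re-parameterization, in which $s-r$ sensitivity parameters complete $r$ identified parameters to a coordinate system. We ask how many continuous sensitivity parameters may be needed if redundant ones are allowed. We consider smooth models in which the parameter space is $\R^s$, the identified parameter ranges over $\R^r$, the Fisher information has constant rank $r$, and every identification region is connected. If $s-r=1$, a transparent re-parameterization always exists. If $s-r\ge2$, we construct real-analytic models that need at least $\lfloor (s-3)/2\rfloor$ sensitivity parameters, and at least $s-7$ when $s=2^j+5$ with $j\ge3$. Since $s$ always suffice, the second bound is optimal up to an additive constant. Its proof combines a construction of immersions with prescribed double points and a theorem of Mahowald on the homotopy groups of spheres.

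\medskip
\noindent Keywords: Partially identified models; Transparent re-parameterization; Sensitivity parameters; Equality constraints; Borsuk--Ulam theorem.

\medskip
\noindent MSC2020: 62F30 (Primary); 57R42, 55Q25 (Secondary).
\end{abstract}

\section{Introduction}

When a study cannot collect all the information that its model refers to, different parameter values may produce the same distribution for the data. The model is then partially identified, and the values sharing one distribution form an identification region~\citep{Manski}. A common first step is to change coordinates. The $s$ original parameters are replaced by $r$ parameters $\phi$, which determine the distribution of the data, and $s-r$ sensitivity parameters $\psi$, which locate a point within its identification region. \citet{G05} calls such a re-parameterization transparent.

\citet{Luo} use these coordinates to carry the constrained maximum likelihood theory of \citet{AS} over to partially identified models. They impose $t$ equality constraints on $(\phi,\psi)$, with $s-r\le t\le r$. They name the existence of the coordinates as a limitation of their method, and point to two models in~\citep{G09} that lack them. Their framework suggests a remedy. Since it accommodates equality constraints, one could use a few more than $s-r$ sensitivity parameters and remove the redundancy by further constraints.

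In this paper, we show that this remedy can fail almost as badly as possible. We only consider smooth models in which the parameter ranges over $\R^s$, its identified part ranges over $\R^r$, the information has constant rank, and the identification regions are connected. For $s-r=1$, these conditions guarantee a transparent re-parameterization. For $s-r=2$, the number of continuous sensitivity parameters needed can grow linearly in $s$, and for infinitely many $s$ it can be $s-7$ or more. Thus data that determine all but two coordinates locally may save at most seven coordinates globally. Already for $s-r=8$, it can happen that no continuous choice of $\psi$, however redundant, meets the dimension requirements of~\citep{Luo}.

Earlier statistical work on constant-rank models gives local results. \citet{Rothenberg} relates the rank of the information to local identification, and \citet{CMF} construct reduced parameterizations. The examples in~\citep{G09} show that transparency can fail, whereas our question is the size of the failure. In topology, \citet{Meigniez} proved a theorem that yields transparency when all the regions are diffeomorphic to Euclidean space. Completing a map to an embedding by $k$ further coordinates is studied under the name of projected embeddings, and the obstruction that we use is standard there~\citep{AM,Melikhov}. The link between double points and Hopf invariants is also classical~\citep{KS}. Our contribution is to realize a nearly maximal obstruction by a map between Euclidean spaces that has no singular points and has connected two-dimensional fibres. We know of no earlier lower bound, under these conditions, that grows with $s$ while $s-r$ stays fixed.

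We begin by formulating the problem. Next we prove the bound $s-7$, and then work out an elementary example that gives a linear bound in every dimension. After that we describe situations in which few sensitivity parameters suffice, and draw the consequences for constrained estimation. We end with the scope of the results and the questions left open.

\section{Statistical problem}

Let $\{P_\phi:\phi\in\R^r\}$ be an identified family with positive definite Fisher information $B_\phi$. It may be the normal family $\mathcal N_r(\phi,I)$, or the multinomial family on $r+1$ cells with log odds $\phi$. We observe $n$ independent draws from $P_{\Phi(\theta)}$, where $\theta\in\R^s$ is the scientific parameter and $\Phi:\R^s\to\R^r$ is known. The information for $\theta$ is $D\Phi^\top B_\phi D\Phi$. Throughout, smooth means $C^\infty$. We call the model \emph{regular} if it satisfies the following conditions.
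\begin{enumerate}
\item[($\mathcal R1$)] $\Phi$ is smooth, and $D\Phi$ has rank $r$ everywhere.
\item[($\mathcal R2$)] $\Phi$ maps $\R^s$ onto $\R^r$.
\item[($\mathcal R3$)] Every identification region $\Phi^{-1}(\phi)$ is connected.
\end{enumerate}
The regions are then manifolds of dimension $q=s-r$.

Let $\kappa(\Phi)$ be the least $k$ for which there is a continuous map $\psi:\R^s\to\R^k$ such that $(\Phi,\psi)$ is one-to-one. Invariance of domain and the choice $\psi(\theta)=\theta$ give
\[
q\le\kappa(\Phi)\le s .
\]
A transparent re-parameterization requires $\kappa(\Phi)=q$. Because $\psi$ need only be continuous, a lower bound on $\kappa(\Phi)$ also covers all smooth re-parameterizations.

Without regularity, large values are easy to obtain. If the data identify only $\theta\theta^\top$, then the Borsuk--Ulam theorem shows that $s$ further coordinates are needed. In that model, however, the information degenerates at the origin, and the other regions are disconnected.

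We use the same principle in a more general form. Let $Z$ be a compact space with a continuous involution $y\mapsto\bar y$. A map $v$ on $Z$ is \emph{odd} if $v(\bar y)=-v(y)$. Suppose that every continuous odd map $Z\to\R^{k-1}$ has a zero. A continuous map $\iota$ from $Z$ into the domain of a map $g$ is then called a \emph{twin family of order $k$} for $g$ if
\begin{equation}\label{eq:twin}
\iota(\bar y)\ne\iota(y)\quad\text{and}\quad g(\iota(\bar y))=g(\iota(y))\qquad\text{for all }y\in Z .
\end{equation}
If $\Phi$ has such a family and $\psi$ is continuous with fewer than $k$ components, the odd map $\psi(\iota(y))-\psi(\iota(\bar y))$ has a zero. Hence
\begin{equation}\label{eq:order}
\text{a twin family of order $k$ for $\Phi$ implies }\kappa(\Phi)\ge k .
\end{equation}

\section{The lower bound}

The argument has three parts. We first reduce the problem to finding an immersion of a ball with a twin family of large order. We then obtain such an immersion from any double cover of a closed, stably parallelizable manifold. Finally, we select a cover whose order is close to its dimension.

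\subsection{From an immersion to a regular model}

\begin{lemma}\label{lem:model}
Suppose that a smooth immersion $g$ of an open Euclidean ball into $\R^{s-2}$ has a twin family of order $k$. Then, for each $1\le r\le s-2$, there is a real-analytic regular model $\Phi:\R^s\to\R^r$ with a twin family of order $k$. Moreover, there is a real-analytic $\psi_0:\R^s\to\R^{s-r}$ such that $(\Phi,\psi_0)$ has a non-singular Jacobian everywhere.
\end{lemma}

\begin{proof}
First let $r=s-2$. Choose a smaller open ball $X_0$ that contains the twin family and has closure inside the domain of $g$. Since a ball is contractible, $g$ has a smooth normal frame $(w_i)$. For small $\epsilon$, the map $(x,v)\mapsto g(x)+\sum_i v_iw_i(x)$ is a local diffeomorphism on $\{x\in X_0,\ |v_i|<\epsilon\}$, and this set is diffeomorphic to $\R^r$. So there is a local diffeomorphism $f:\R^r\to\R^r$ with a twin family of order $k$. After rescaling, the family lies in the cube $X=(-1,1)^r$. We now add two parameters that connect the fibres of $f$.

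By Taylor's theorem, there is $\rho\in(0,1)$ such that
\begin{equation}\label{eq:rho}
\bigl\|Df(z)^{-1}\{f(z)-f(z')\}-(z-z')\bigr\|_\infty\le\tfrac12\|z-z'\|_\infty
\end{equation}
whenever $z,z'\in[-2,2]^r$ and $\|z-z'\|_\infty\le2\rho$. For $a\in\overline X$, it follows that $f$ is one-to-one on $a+\rho X$. Also, $f(a+\rho X)$ is star-shaped about $f(a)$. Indeed, along the flow
\[
\dot z=-Df(z)^{-1}\{f(z)-f(a)\},
\]
the point $f(z)$ moves along a straight line and tends to $f(a)$, while $\|z-a\|_\infty$ does not increase, by~(\ref{eq:rho}). By the inverse function theorem and compactness, $f(a+\rho X)$ contains a ball about $f(a)$ whose radius does not depend on $a\in\overline X$.

Take a finite grid in $\overline X$, including its corners, with mesh at most $\rho$. Let $c:\R\to\overline X$ be a smooth curve through all the grid points, and put $a(\tau)=(1-\rho)c(\tau)$. The cubes $a(\tau)+\rho X$ then cover $X$. Choose a smooth non-increasing function $\lambda$ that equals $1$ on $(-\infty,0]$ and $\rho$ on $[1,\infty)$. Choose a smooth non-decreasing function $\mu$ that equals $1$ on $(-\infty,1]$ and tends to infinity. On $X\times\R^2$, define
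\begin{equation}\label{eq:model}
\Phi(x,\tau,\sigma)=f(a(\tau))+\mu(\sigma)\{f(z)-f(a(\tau))\},\qquad
z=\{1-\lambda(\sigma)\}c(\tau)+\lambda(\sigma)x .
\end{equation}
The matrix $D_x\Phi=\mu\lambda Df(z)$ is invertible, so $(\Phi,\tau,\sigma)$ is a local diffeomorphism. Since $\Phi(x,0,0)=f(x)$, the map $\Phi$ inherits the twin family.

Fix $\phi\in\R^r$. To study its fibre, we use the coordinates $(z,\tau,\sigma)$. Here $z$ ranges over $\{1-\lambda(\sigma)\}c(\tau)+\lambda(\sigma)X$. By convexity, this set shrinks as $\sigma$ increases. It equals $X$ for $\sigma\le0$, and $a(\tau)+\rho X$ for $\sigma\ge1$.

For $\sigma\ge1$, the fibre is given by
\[
f(z)=f(a(\tau))+\{\phi-f(a(\tau))\}/\mu(\sigma),\qquad z\in a(\tau)+\rho X .
\]
There is at most one solution $z$, and it depends continuously on $(\tau,\sigma)$ where it exists. If it exists at $(\tau,\sigma)$, then by star-shapedness it exists at $(\tau,\sigma')$ for all $\sigma'\ge\sigma$. Once $\sigma$ is large enough, it exists for all $\tau$. This part of the fibre is therefore non-empty and path connected.

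For $\sigma\le1$, the fibre is given by $f(z)=\phi$. Starting from such a point, keep $z$ fixed, lower $\sigma$ until $\sigma\le0$, move $\tau$ until $z\in a(\tau)+\rho X$, and raise $\sigma$ to $1$. This path stays in the fibre and reaches the first part. Thus $\Phi$ is onto and has connected fibres.

Give $X\times\R^2$ the analytic structure whose charts are the local restrictions of $(\Phi,\tau,\sigma)$. Diffeomorphic real-analytic manifolds are analytically diffeomorphic~\citep[Section 2.5]{HirschBook}. We may therefore identify this manifold analytically with $\R^s$. This proves the lemma for $r=s-2$, with $\psi_0=(\tau,\sigma)$.

For smaller $r$, keep the first $r$ components of $\Phi$ and move the others into $\psi_0$. Twins remain twins. Each new fibre is the preimage of an affine subspace under the original $\Phi$. It maps onto that subspace by an open map with connected fibres, so it is connected.
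\end{proof}

\subsection{An immersion with prescribed double points}

The next lemma raises the dimension by only three, which is what makes the final bound nearly sharp. In such a small dimension the map $\iota$ will generally have self-intersections. The identifications in~(\ref{eq:twin}) then form chains, and the proof must respect all of them at once.

\begin{lemma}\label{lem:realize}
Let $N$ be a closed smooth manifold of dimension $m\ge1$ with $TN\oplus\R$ trivial. Let $Z\to N$ be a double cover with involution $y\mapsto\bar y$, and put $d=m+1$. Then there are an open ball $X\subset\R^d$, a smooth map $\iota:Z\to X$, and a smooth immersion $g:X\to\R^{d+2}$ that satisfy~(\ref{eq:twin}).
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of $\iota$.} Pull a trivialization of $TN\oplus\R$ back to $Z$. This gives linear isomorphisms $E_y:T_yZ\oplus\R\to\R^d$ that are invariant under the involution. By the theorem of \citet{Hirsch}, since $d>m$, every fibrewise injective linear map $TZ\to\R^d$ is homotopic through such maps to the differential of an immersion. Apply this to the restriction of $E$, and carry the complementary direction along the homotopy. We obtain an immersion $\iota:Z\to\R^d$ with a unit normal field $w$ such that, for $\hat\iota(y,v)=\iota(y)+vw(y)$, the map
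\[
M:Z\to GL_d(\R),\qquad M_y=D\hat\iota(y,0)E_y^{-1},
\]
is homotopic to the constant map $I$. This property survives small smooth perturbations of $\iota$.

Consider the graph with vertex set $\R^d$ that has, for each pair $\{y,\bar y\}$, one edge joining $\iota(y)$ and $\iota(\bar y)$. A walk along $l$ distinct edges is a sequence $y_1,\dots,y_l$ such that the $2l$ points $y_i,\bar y_i$ are distinct and $\iota(\bar y_i)=\iota(y_{i+1})$ for $i<l$. These are $(l-1)d$ independent conditions on the values of $\iota$, with $lm$ free variables. A closed walk imposes $ld$ conditions. By the multijet transversality theorem~\citep[Theorem II.4.13]{GG}, for a dense set of maps $\iota$, none of these systems has a solution when its conditions outnumber its variables.

We have $ld>lm$ for every $l\ge1$, and $(l-1)d>lm$ for $l>d$. So, after a perturbation, the graph has no loops, multiple edges or cycles, and no path with more than $d$ edges. In particular, $\iota(\bar y)\ne\iota(y)$. Each vertex has finite degree, because an immersion of a compact manifold has finite fibres. Hence every component of the graph is a finite tree.

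\medskip
\emph{Step 2: local solutions.} Each $y\in Z$ determines a germ of a diffeomorphism $\gamma_y$, taking $\iota(y)$ to $\iota(\bar y)$, through
\[
\gamma_y(\hat\iota(y',v))=\hat\iota(\overline{y'},v)\qquad\text{for $(y',v)$ near $(y,0)$}.
\]
Its inverse is $\gamma_{\bar y}$, and its derivative at $\iota(y)$ is $M_{\bar y}M_y^{-1}$. Take a smooth homotopy $M^\alpha$, $0\le\alpha\le1$, from $I$ to $M$, and put $G^\alpha_y=M^\alpha_{\bar y}(M^\alpha_y)^{-1}$. Note that $G^\alpha_{\bar y}=(G^\alpha_y)^{-1}$.

Call a map $u$ \emph{even} if $u(\iota(\bar y))=u(\iota(y))$ for all $y$. Call a field $A$ of matrices with $d$ columns \emph{$\alpha$-compatible} if
\[
A(\iota(\bar y))\,G^\alpha_y=A(\iota(y))\qquad\text{for all }y\in Z .
\]
Thus $0$-compatible means even. We abbreviate $1$-compatible to \emph{compatible}. We claim that for every $x\in\R^d$ there are
\begin{itemize}
\item[(a)] a smooth even map $u:\R^d\to\R^d$ with compatible derivative, and
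\item[(b)] $\alpha$-compatible $d\times d$ fields $W^\alpha$ on $\R^d$, jointly smooth in $\alpha$ and the position,
\end{itemize}
such that $Du=W^\alpha=I$ on a neighborhood of $x$ that does not depend on $\alpha$.

Let $x_1=x,x_2,\dots,x_l$ be the vertices of the tree containing $x$, and let $S=\iota^{-1}\{x_1,\dots,x_l\}$. The finite set $S$ is the set of oriented edges of the tree. Compose the germs $\gamma_y$ along the unique path from $x_i$ to $x_1$. This gives diffeomorphisms $\chi_i$ from disjoint neighborhoods of the $x_i$ onto neighborhoods of $x$, with $\chi_1$ the identity. If $e\in S$ runs from $x_i$ to $x_j$, then
\begin{equation}\label{eq:chi}
\chi_j(\hat\iota(\bar y,v))=\chi_i(\hat\iota(y,v))
\end{equation}
on a neighborhood $O_e$ of $(e,0)$. Choose these neighborhoods so that $\hat\iota$ is a diffeomorphism on each, and the involution exchanges $O_e$ and $O_{\bar e}$.

Let $B$ be an open ball about $x$, and put $U_i=\chi_i^{-1}(B)$. Take $B$ so small that each $\chi_i$ maps $U_i$ onto $B$, and $U_i\subset\hat\iota(O_e)$ for each edge $e$ leaving $x_i$. By compactness of $Z$, we can also arrange that every $y$ with $\iota(y)\in U_i$ has $(y,0)\in O_e$ for some such $e$. Then~(\ref{eq:chi}) shows that $\iota(y)$ lies in $U=\bigcup_iU_i$ if and only if $\iota(\bar y)$ does.

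Let $\beta$ be smooth, compactly supported in $B$, and equal to $1$ near $x$. Put $u=(\beta\circ\chi_i)\chi_i$ on $U_i$, and $u=0$ outside $U$. Equation~(\ref{eq:chi}) and its derivative give (a).

For an edge $e$ from $x_i$ to $x_j$ and for $b\in B$, let $y_e(b)$ be the first component of the point of $O_e$ that $\chi_i\circ\hat\iota$ sends to $b$. Define matrices on $B$ by
\[
W_1^\alpha(b)=I,\qquad W_j^\alpha(b)\,G^\alpha_{y_e(b)}=W_i^\alpha(b).
\]
The equations for $e$ and $\bar e$ are equivalent and the graph is a tree, so there is a unique smooth solution. Put $W^\alpha=(\beta W_i^\alpha)\circ\chi_i$ on $U_i$, and $W^\alpha=0$ outside $U$. This gives (b), and proves the claim.

\medskip
\emph{Step 3: a compatible frame.} Let $X$ be an open ball containing $\iota(Z)$. Cover $\overline X$ by finitely many of the neighborhoods from Step 2. The components of the maps in (a) are even real functions $u_1,\dots,u_p$, with compatible row vectors $Du_i$, such that
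\begin{equation}\label{eq:span}
\sum_{i=1}^p Du_i^\top Du_i\succeq I\qquad\text{on }\overline X .
\end{equation}
Stack the fields in (b) into one $\alpha$-compatible field $V^\alpha$. It has rank $d$ on a neighborhood of $\overline X$. Its column space is the same at $\iota(y)$ and $\iota(\bar y)$, so the orthogonal projection $\Pi^\alpha$ onto that space is even. At each point, solve the standard transport equation
\[
\dot Q^\alpha=(\dot\Pi^\alpha\Pi^\alpha-\Pi^\alpha\dot\Pi^\alpha)Q^\alpha,\qquad Q^0=I,
\]
where the dot denotes the derivative in $\alpha$. The solution is smooth, even and orthogonal, and differentiation shows that $(Q^\alpha)^\top\Pi^\alpha Q^\alpha=\Pi^0$. Hence $Q^1V^0$ is even and has the same column space as $V^1$. It follows that
\[
C=(Q^1V^0)^\top V^1
\]
is a compatible field of invertible $d\times d$ matrices on a neighborhood of $\overline X$.

\medskip
\emph{Step 4: the immersion.} We use the spirals of \citet{Nash}. They are given by pointwise formulas, so they preserve evenness. For $i=0,\dots,p$, we construct the following smooth objects on $\overline X$: an even map $g_i$ into $\R^{d+2}$, a compatible $(d+2)\times d$ field $A_i$ of rank $d$, and even orthonormal vector fields $\xi_i,\eta_i$ orthogonal to the columns of $A_i$.

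Let $g_0=0$. Let $A_0$ be $\epsilon C$ with two zero rows appended, where $\epsilon>0$ makes the operator norm $\|A_0\|$ at most $1/4$. Let $\xi_0,\eta_0$ be the last two coordinate vectors. Given stage $i-1$ and a constant $\omega>0$, put
\[
\zeta=\cos(\omega u_i)\,\xi_{i-1}+\sin(\omega u_i)\,\eta_{i-1},\qquad
\xi_i=\sin(\omega u_i)\,\xi_{i-1}-\cos(\omega u_i)\,\eta_{i-1},
\]
and
\[
g_i=g_{i-1}+\omega^{-1}\xi_i,\qquad A_i=A_{i-1}+\zeta\,Du_i .
\]
Then $g_i$ and $\xi_i$ are even, $A_i$ is compatible, $A_i^\top\xi_i=0$, and
\begin{equation}\label{eq:metric}
A_i^\top A_i=A_{i-1}^\top A_{i-1}+Du_i^\top Du_i .
\end{equation}
Let $\eta_i$ be the unit vector in the direction of
\[
\zeta-A_{i-1}(A_{i-1}^\top A_{i-1})^{-1}Du_i^\top .
\]
This vector is non-zero, since its inner product with $\zeta$ is $1$. It is orthogonal to $\xi_i$ and to the columns of $A_i$. It is even, because its second term does not change when $A_{i-1}$ and $Du_i$ are multiplied on the right by the same invertible matrix. Finally,
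\[
Dg_i-A_i=Dg_{i-1}-A_{i-1}+\omega^{-1}\{\sin(\omega u_i)D\xi_{i-1}-\cos(\omega u_i)D\eta_{i-1}\}.
\]
At each stage, choose $\omega$ so that the last term has norm at most $1/(4p)$ on $\overline X$.

We end with $\|Dg_p-A_p\|\le1/2$, while $A_p^\top A_p\succeq I$ by~(\ref{eq:span}) and~(\ref{eq:metric}). Therefore $g=g_p$ is an even immersion.
\end{proof}

\subsection{A double cover of nearly maximal order}

The obvious input for Lemma~\ref{lem:realize} is the cover $S^m\to\RP^m$, but $\RP^m$ is stably parallelizable only for $m=1,3,7$. We obtain a substitute from two published results. Write $\pi_i^S$ for reduced stable homotopy, and $\nu$ for the Hopf generator of $\pi_3^S(S^0)=\mathbb Z/24$.
\begin{enumerate}
\item[($\mathcal T1$)] If $p=2^j-3$ with $j\ge3$, some element of $\pi_{2p+4}(S^{p+1})$ has as its Hopf invariant an odd multiple of $\nu$ in $\pi_{2p+4}(S^{2p+1})$. This is due to \citet{Mahowald}; see also~\citep[Section 1.5]{Ravenel}. By the EHP sequence, it amounts to the vanishing of the Whitehead product of the identity of $S^p$ with $\nu$, which is the form recorded in~\citep{GM}.
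\item[($\mathcal T2$)] After localization at $2$, there are homomorphisms $\pi_{i+p+1}(S^{p+1})\to\pi_i^S(\RP^p)$, for $i>0$, whose composite with the collapse $\RP^p\to\RP^p/\RP^{p-1}=S^p$ is the stabilized Hopf invariant~\citep{Kuhn}; see again~\citep[Section 1.5]{Ravenel}.
\end{enumerate}

\begin{lemma}\label{lem:cover}
Let $m=2^j$ with $j\ge3$. There is a closed $m$-manifold $N$, with $TN\oplus\R$ trivial, and a double cover $Z\to N$ such that every continuous odd map $Z\to\R^{m-3}$ has a zero.
\end{lemma}

\begin{proof}
Put $p=m-3$. By ($\mathcal T1$) and ($\mathcal T2$), after clearing an odd denominator, there is $b\in\pi_m^S(\RP^p)$ whose image in $\pi_m^S(S^p)$ is an odd multiple $\nu'$ of $\nu$. By the Pontryagin--Thom theorem, $b$ is represented by a closed, stably framed $m$-manifold $N$ with a map $N\to\RP^p$. The bundle $TN\oplus\R$ is stably trivial and has rank greater than $m$, so it is trivial. Let $Z$ be the pullback of the cover $S^p\to\RP^p$.

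Suppose that a continuous odd map $Z\to\R^p$ has no zero. It induces a map $N\to\RP^{p-1}$ that classifies the same cover. The two maps from $N$ are therefore homotopic in $\RP^\infty$, and $b$ has image zero in $\pi_m^S(Y)$, where $Y=\RP^\infty/\RP^{p-1}$. This image is $\nu'$ followed by the inclusion $S^p\subset Y$. Hence the inclusion extends to a stable map
\[
e:L=S^p\cup_{\nu'}D^{p+4}\longrightarrow Y .
\]

The reduced mod $2$ cohomology of $Y$ has the basis $x^i$, $i\ge p$, with $Sq^lx^i=\binom il x^{i+l}$. Since $p\equiv5\pmod8$, both $\binom p4$ and $\binom{p+2}2$ are odd. Thus
\[
Sq^4x^p=x^{p+4}=Sq^2x^{p+2}.
\]
Now $e^*x^p$ generates $H^p(L;\mathbb Z/2)$, and $Sq^4$ detects the odd multiples of $\nu$. So $e^*Sq^4x^p\ne0$. On the other hand, $H^{p+2}(L;\mathbb Z/2)=0$ gives $e^*Sq^2x^{p+2}=0$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $j\ge3$, $s\ge2^j+5$ and $1\le r\le s-2$. There is a real-analytic regular model $\Phi:\R^s\to\R^r$ with a twin family of order $2^j-2$, and hence with $\kappa(\Phi)\ge2^j-2$. In particular, for $s=2^j+5$,
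\[
s-7\le\kappa(\Phi)\le s .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:realize} to the cover in Lemma~\ref{lem:cover}. We obtain an immersion of a ball into $\R^{2^j+3}\subseteq\R^{s-2}$ with a twin family of order $2^j-2$. The result follows from Lemma~\ref{lem:model} and~(\ref{eq:order}).
\end{proof}

\section{Example problem}

A linear lower bound can be obtained from an explicit formula, without Lemmas~\ref{lem:realize} and~\ref{lem:cover}. For $x\in\R^k$, consider the polynomial in one variable
\[
p_x(z)=x_1+x_2z+\dots+x_kz^{k-1}+(1-\|x\|^2)z^k,
\]
and let $g(x)\in\R^{2k+1}$ be the vector of coefficients of $p_x^2$.

\begin{theorem}\label{thm:all}
For all $s$ and $r$ with $1\le r\le s-2$, there is a real-analytic regular model $\Phi:\R^s\to\R^r$ with $\kappa(\Phi)\ge\lfloor(s-3)/2\rfloor$.
\end{theorem}

\begin{proof}
Put $k=\lfloor(s-3)/2\rfloor$. If $k=0$, a linear projection will do, so assume $k\ge1$. The polynomial $p_x$ is never the zero polynomial. Nor is its derivative $\dot p_x$ in a direction $v\ne0$ of $\R^k$, because the first $k$ coefficients of $\dot p_x$ form $v$. Thus $2p_x\dot p_x\ne0$, and $g$ is an immersion into $\R^{2k+1}\subseteq\R^{s-2}$.

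If $\|x\|=1$, then $p_{-x}=-p_x$, and so $g(-x)=g(x)$. By the Borsuk--Ulam theorem, the unit sphere is a twin family of order $k$ for $g$. Apply Lemma~\ref{lem:model} and~(\ref{eq:order}).
\end{proof}

Two natural checks miss the obstruction in the models of Theorems~\ref{thm:main} and~\ref{thm:all}. Take $q=2$. By Lemma~\ref{lem:model}, there are two globally defined functions $\psi_0$ such that $(\Phi,\psi_0)$ has a non-singular Jacobian at every point. Also, each identification region is a connected surface, so four coordinates describe any single region, by Whitney's embedding theorem. The large value of $\kappa(\Phi)$ comes from the way the regions vary with $\phi$.

\section{Transparent and non-transparent situations}

We next show that the condition $q\ge2$ is necessary, and that the regions in our models cannot all be made contractible when $s$ is large relative to $q$. We use the following result of \citet[Corollary 31]{Meigniez}: a surjective smooth submersion whose fibres are all diffeomorphic to a Euclidean space is a locally trivial bundle. Over $\R^r$, such a bundle is trivial. Part (ii) below is a direct combination of known results. For part (i), we must also rule out closed curves as identification regions.

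\begin{theorem}\label{thm:positive}
Let $\Phi:\R^s\to\R^r$ be a regular model, with $1\le r<s$.
\begin{itemize}
\item[(i)] If $q=1$, there is a smooth $\psi:\R^s\to\R$ such that $(\Phi,\psi)$ is a diffeomorphism of $\R^s$.
\item[(ii)] If every identification region is contractible, then $\kappa(\Phi)\le q+2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Each fibre is a line or a circle, and the orientations of $\R^s$ and $\R^r$ orient the fibres consistently. Let $U$ be the set of $\phi$ whose fibre is a circle. A compact fibre of a submersion has a neighborhood on which the submersion is a product. Since the fibres are connected, $U$ is open and $\Phi$ is a circle bundle over $U$.

We use the Leray spectral sequence for cohomology with compact supports and real coefficients~\citep{Iversen}. The sheaf $R^i\Phi_!\R$ has stalk $H_c^i(\Phi^{-1}(\phi))$ at $\phi$. For $i=0$, it is the constant sheaf on $U$, extended by zero. For $i=1$, integration along the connected oriented fibres identifies it with the constant sheaf on $\R^r$. For $i>1$, it vanishes. We therefore have an exact sequence
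\[
H_c^{r-2}(\R^r)\longrightarrow H_c^r(U)\longrightarrow H_c^r(\R^{r+1}).
\]
Both outer groups are zero. A non-empty open subset of $\R^r$ has $H_c^r\ne0$, so $U$ is empty. All fibres are lines, and Meigniez's theorem gives the diffeomorphism.

(ii) For each fibre $F$, the product $F\times\R^2$ is diffeomorphic to $\R^{q+2}$. For $q\le2$, this follows from the classification of curves and surfaces. For $q\ge3$, it follows from the theorem of \citet{Stallings} that a product of two contractible open manifolds of positive dimension is Euclidean if its dimension is at least five. Apply Meigniez's theorem to the map $(\theta,v)\mapsto\Phi(\theta)$ on $\R^s\times\R^2$, and restrict the resulting $q+2$ fibre coordinates to $v=0$.
\end{proof}

We now return to constrained estimation. A sensitivity analysis imposes the constraints $\psi(\theta)=c$ and lets $c$ vary. Locally, $q$ such equations just-identify the parameter. The following corollary describes what happens globally.

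\begin{corollary}
Let $s=2^j+5$ with $j\ge3$, let $1\le r\le s-2$, and take the model of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] There are a compact set $\Theta_0\subset\R^s$ and a constant $\Delta>0$ with the following property. For every continuous $\psi$ with at most $s-8$ components, every $n$, and every estimator $\hat\theta$ based on the data and the exact value of $\psi(\theta)$,
\[
\sup_{\theta\in\Theta_0}E_\theta\|\hat\theta-\theta\|\ge\Delta/2 .
\]
\item[(ii)] If $\R^s$ is covered by $l$ open sets, each with its own continuous transparent re-parameterization, then $l\ge(s-7)/(q+1)$.
\item[(iii)] Let $q\ge8$, and let $\psi$ be any continuous map such that $(\Phi,\psi)$ is one-to-one. Then no system of constraints $h(\phi,\psi)=0$ satisfies the rank condition ($\mathcal H3$) of~\citep{Luo}.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Let $\iota$ be the twin family, $\Theta_0=\iota(Z)$, and $\Delta=\min_y\|\iota(y)-\iota(\bar y)\|$. This minimum is positive by compactness. Some pair of twins shares the value of $\psi$, so $\hat\theta$ has the same distribution at both. By the triangle inequality, the two risks add up to at least $\Delta$.

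(ii) Let $\psi_i$ be the $q$ sensitivity parameters on the $i$-th set, and let $(\beta_i)$ be a partition of unity subordinate to the cover. The map $(\beta_i,\beta_i\psi_i)_{i\le l}$ is continuous and has $l(q+1)$ components. If it agrees at two points, they lie in a common set and share its $\psi_i$. So this map and $\Phi$ together are one-to-one, and $l(q+1)\ge\kappa(\Phi)$.

(iii) With $k$ sensitivity parameters and $t$ constraints, that condition requires $\partial h/\partial\psi$ to have rank $k$ and $\partial h/\partial\phi$ to have rank $t$. This forces $k\le t\le r$. But $k\ge s-7>r$.
\end{proof}

For $j\ge4$ and $q=8$, the original count $q\le t\le r$ can be met. Part (iii) shows that it can no longer be met once $\psi$ is required to separate all observationally equivalent values.

\section{Discussion}

Among regular models, transparency is automatic with one unidentified dimension and can fail almost completely with two. Redundant sensitivity parameters therefore cannot remove the transparency assumption of~\citep{Luo} at a cost that depends only on the number of unidentified dimensions. Neither can a bounded number of separate parameterizations. Some further global assumption is needed, and contractibility of the identification regions is one that suffices.

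Our bounds concern continuous coordinates on the whole parameter space. They do not contradict the local asymptotic theorems of~\citep{Luo}, since ($\mathcal R1$) always provides transparent coordinates near the true value. Nor do they prevent one particular set of $q$ constraints from identifying the parameter. They apply when one family of constraints $\psi(\theta)=c$ has to work for all parameter values. The models are constructed as worst cases, and we do not claim that they are typical of applications.

Two questions remain. For $q=2$, we have determined the largest possible $\kappa(\Phi)$ to within seven when $s=2^j+5$, but only to within a factor of about two for general $s$. We also do not know whether the same bounds can be attained by maps $\Phi$ that are polynomial on all of $\R^s$.

\end{document}
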